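# The Cost of the Unitary Constraint for RNNs with General Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

With ReLU activations, a contractive recurrent neural network (RNN) with $n$ states can be replaced by a unitary RNN (URNN) with $2n$ states. We ask which non-expansive activations allow such a replacement, and what it costs for the others. Every contractive RNN has an exact unitary replacement, valid for all time, if and only if the activation is constant on some interval. Otherwise, matching $T$ time steps takes exactly $nT$ states in the worst case. For monotone, convex or differentiable activations, accuracy $\varepsilon$ at all times takes $(n/\log\kappa+o(1))\log(1/\varepsilon)$ states in the worst case. Here $\kappa$ is the largest factor by which the activation can shrink Lebesgue measure. For URNNs with bounded input and output weights, we determine the cost for every non-expansive activation up to a logarithmic factor. For the sine, it is asymptotic to $n\log_2\log(1/\varepsilon)$.

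## 1 Introduction

Unitary RNNs [2] control the growth and decay of gradients by using a transition matrix that preserves norms. Such a matrix discards no information. Whatever a URNN needs to forget must therefore be removed by its activation.

Emami, Sahraee-Ardakan, Rangan and Fletcher [5] showed that the ReLU does this cheaply. On bounded inputs, each contractive ReLU RNN with $n$ states has the same input-output mapping as a URNN with $2n$ states. They also gave a sigmoid RNN that no controllable and observable URNN can match. These two cases raise a general question: *how does the number of states that a URNN needs depend on its activation?*

Our answer has three parts.

1. Every contractive RNN has an equivalent URNN for all time if and only if the activation is constant on an interval. For any other activation, the worst-case cost of $T$ steps is exactly $nT$ states. For the sigmoid, almost every contractive RNN attains this cost.

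2. If an error $\varepsilon$ is allowed, the worst-case cost is $(n/\log\kappa+o(1))\log(1/\varepsilon)$ for monotone, convex and differentiable activations. For a leaky ReLU with slope $\alpha$ we have $\kappa=1/\alpha$, and for the absolute value $\kappa=2$. The converse allows arbitrary input and output weights.

3. If these weights are bounded, a one-dimensional iteration gives the cost for every activation, up to a logarithmic factor. For the leaky ReLU, order $\log(1/\varepsilon)$ states are then needed for every RNN whose linearization has a pole of modulus below $\alpha$.

Smoothness is therefore not what separates the two cases of [5]. Some smooth activations allow exact equivalence, and an arbitrarily small leak in the ReLU destroys it.

### Prior work

The closest work is [5]. In its sigmoid converse, the controllability and observability hypothesis forces the URNN to have a single state. None of our converses needs this hypothesis.

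Our constructions use the unitary dilations of Halmos [6] and Egerváry [4]. Li, Fong and Tiňo [11] applied Egerváry's dilation to linear reservoirs. Their transition matrix is a unitary matrix times a scalar less than one, and that scalar supplies the forgetting.

Jing et al. [8] discussed the difficulty of forgetting in orthogonal RNNs. MacKay et al. [12] argued that a perfectly reversible RNN must memorize its input in order to repeat it, and our worst-case RNN is a continuous version of their task. URNNs need not be reversible, however, and their real-valued states can hold arbitrarily many bits, so different arguments are needed.

The idea of charging for erasure goes back to Landauer [10], and our volume count resembles those in control under communication constraints [14]. The sigmoid converse relies on the independence of sigmoid units, which is known from work on identifiability [13, 15].

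## 2 RNNs and Input-Output Equivalence

**RNNs.** An RNN with $n$ states and parameters $\Theta=(W,F,b,C,h_{-1})$ is the system
$$h^{(k)}=\phi(Wh^{(k-1)}+Fx^{(k)}+b),\qquad y^{(k)}=Ch^{(k)},\qquad h^{(-1)}=h_{-1}.$$
It is *contractive* if $\|W\|<1$. Unmarked norms are Euclidean or spectral. Inputs lie in $[-1,1]^m$, since any other bound can be absorbed into $F$.

Throughout, $\phi:\mathbb R\to\mathbb R$ acts coordinatewise and is non-constant and *non-expansive* (1-Lipschitz). We call it an *isometry* if $\phi(z)=\pm z+c$.

A *URNN* has the same activation and a real orthogonal transition matrix. We write it as
$$s^{(k)}=\phi(a^{(k)}),\qquad a^{(k)}=Us^{(k-1)}+F_ux^{(k)}+b_u,\qquad y_u^{(k)}=C_us^{(k)},$$
with $s^{(k)}\in\mathbb R^N$. Its initial state is a parameter. The one-step map $f_x(s)=\phi(Us+F_ux+b_u)$ is non-expansive. Hence $\|f_x(s)\|\le\|s\|+\|f_x(0)\|$, and states grow at most linearly in time.

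**Equivalence of RNNs.** We measure the cost of the unitary constraint in three ways.

- $E_T(\Theta)$ is the least $N$ for which some URNN has $y_u^{(k)}=y^{(k)}$ for all inputs and $0\le k<T$.
- $N_\varepsilon(\Theta)$ is the least $N$ for which some URNN is *$\varepsilon$-equivalent* to $\Theta$. This means $\|y_u^{(k)}-y^{(k)}\|_\infty\le\varepsilon$ for all inputs and all $k\ge0$.
- $N_{\varepsilon,B}(\Theta)$ is defined in the same way, with the restriction $\|F_u\|,\|C_u\|\le B$.

**The memoryless RNN.** Fix $b_0$ such that $\phi([b_0-1,b_0+1])$ has length $\ell>0$. Let $\Theta_0$ be the contractive RNN with $n$ states, $W=0$ and $F=C=I$ that computes
$$y^{(k)}=\phi(x^{(k)}+b_0\mathbf 1).$$

**Compression by an activation.** Write $|\cdot|$ for Lebesgue measure. Let $\kappa$ be the least constant such that
$$|\phi^{-1}(A)|\le\kappa|A|\quad\text{for all Borel }A\subset\mathbb R,$$
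with $\kappa=\infty$ if there is none. Define also
$$\omega(t)=\inf_z|\phi([z,z+t])|,\qquad L(\varepsilon)=\min\{L\ge1:\omega^L(1)\le\varepsilon\},$$
where $\omega^L$ is the $L$-fold iterate. Thus $L(\varepsilon)$ counts the shifted applications of $\phi$ needed to shrink a unit interval to length $\varepsilon$.

**Lemma 2.1.**

*(a) The function $\omega$ is continuous and non-decreasing, and $t/\kappa\le\omega(t)\le t$.*

*(b) If $\phi$ is not an isometry, then for every $t_*>0$ there is $\theta\in(0,1)$ with $\omega(t)\le\theta t$ on $[0,t_*]$. In particular, $\kappa>1$.*

*(c) If $\phi$ is monotone, convex or everywhere differentiable, then $\omega(t)/t\to1/\kappa$ as $t\to0$.*

**Proof.** See Appendix A.1.

## 3 Exact Equivalence Results

We begin with two constructions.

**Theorem 3.1.** *Let $\Theta$ be a contractive RNN with $n$ states.*

*(a) If $\phi$ is constant on a non-degenerate interval, then one URNN is equivalent to $\Theta$ for all $T$.*

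*(b) For every $\phi$ and every $T\ge2$, we have $E_T(\Theta)\le nT$.*

**Proof.** See Appendix A.2.

Part (a) adapts the construction of [5]. The signal to be discarded is spread over enough units to fit inside the flat interval. Part (b) stores that signal in a delay line until the sequence ends. Without a flat interval, this cannot be improved by even one state.

**Theorem 3.2.** *If $\phi$ is not constant on any non-degenerate interval, then $E_T(\Theta_0)=nT$ for all $T\ge2$.*

**Proof.** See Appendix B.1.

The proof needs no differentiability or injectivity. It applies to every invertible transition matrix and to every readout that is a function of the state.

For the sigmoid, the worst case is also the typical case, even with a single input and a single output.

**Theorem 3.3.** *Let $\phi(z)=1/(1+e^{-z})$ and let $\Theta$ be contractive. Suppose that the rows of $F$ are nonzero and distinct up to sign, and that no column of $C$ is zero.*

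*(a) No URNN is equivalent to $\Theta$ for all $T$.*

*(b) If $\det(P-WQW^{\mathsf T})\ne0$ for all diagonal $P,Q$ with positive rational diagonal entries, then $E_T(\Theta)=nT$ for all $T\ge2$.*

**Proof.** See Appendix B.2.

The hypotheses exclude only countably many proper algebraic sets. They therefore hold for almost every contractive RNN.

## 4 Approximate Equivalence Results

A delay line can also shrink the signal that it carries. This gives an approximation valid for all time.

**Theorem 4.1.** *Suppose that $\phi$ is not an isometry. Let $\Theta$ be a contractive RNN with $n$ states, and let $B\ge\max(\|F\|,\|C\|)$. Then, as $\varepsilon\to0$,*
$$N_\varepsilon(\Theta)\le N_{\varepsilon,B}(\Theta)\le nL(\varepsilon)+O(1).$$
*If $\omega\equiv0$, then $2n$ states suffice for every $\varepsilon>0$.*

**Proof.** See Appendix A.3.

One might hope to do better by mixing coordinates, reusing units or cancelling errors with large weights. For the usual activations, none of these improves the worst-case coefficient of $\log(1/\varepsilon)$.

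**Theorem 4.2.** *Every URNN with $N$ states that is $\varepsilon$-equivalent to $\Theta_0$ satisfies*
$$\kappa^N\ge\Big(\frac{\ell}{2\varepsilon}\Big)^n.\tag{1}$$
*If $\phi$ is monotone, convex or everywhere differentiable, and is not an isometry, then*
$$\max_\Theta\ \limsup_{\varepsilon\to0}\frac{N_\varepsilon(\Theta)}{\log(1/\varepsilon)}=\lim_{\varepsilon\to0}\frac{N_\varepsilon(\Theta_0)}{\log(1/\varepsilon)}=\frac n{\log\kappa}.\tag{2}$$
*The maximum is over contractive RNNs with $n$ states, and $n/\log\infty=0$.*

**Proof.** See Appendix B.3.

Inequality (1) has a simple reading. Each step brings about $n\log_2(1/\varepsilon)$ bits into the state, and each unit can erase at most $\log_2\kappa$ bits. The proof applies to any Lipschitz readout. It therefore also covers a fixed output delay, since running the URNN for a few further steps on zero input is such a readout.

With bounded input and output weights, Theorem 4.1 has a converse for every activation. This converse also resolves the case $\kappa=\infty$ more finely.

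**Theorem 4.3.** *Suppose that $\phi$ is not an isometry. Fix $B\ge1$ and let $N=N_{\varepsilon,B}(\Theta_0)$.*

*(a) There is a constant $c=c(\phi,B)$ such that $L(\varepsilon)\le c\,(N/n+1)\log(N+n)$. In particular, $N$ stays bounded as $\varepsilon\to0$ if and only if $\omega(t)=0$ for some $t>0$.*

*(b) If $c_1t^\beta\le\omega(t)\le c_2t^\beta$ on $[0,2]$, where $\beta>1$ and $c_1,c_2>0$, then*
$$N\sim nL(\varepsilon)\sim n\,\frac{\log\log(1/\varepsilon)}{\log\beta}.$$

**Proof.** See Appendix B.4.

The last result shows that the logarithmic cost is not peculiar to memoryless systems.

**Theorem 4.4.** *Let $\phi(z)=\max(z,\alpha z)$ with $0<\alpha<1$, and let $\Theta$ be contractive. Let $h^*$ be its fixed point under a constant input $x^*\in(-1,1)^m$. Suppose that no pre-activation vanishes there, and let $\Lambda$ be the diagonal matrix of the slopes of $\phi$ at these pre-activations. If the transfer function*
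$$H(\lambda)=C(\lambda I-\Lambda W)^{-1}\Lambda F$$
*has a pole of modulus less than $\alpha$, then $N_{\varepsilon,B}(\Theta)\asymp\log(1/\varepsilon)$ for every fixed $B\ge\max(\|F\|,\|C\|)$.*

**Proof.** See Appendix B.5.

If all pre-activations at the fixed point are negative, then $\|\Lambda W\|<\alpha$, and the only requirement is $H\not\equiv0$. For example, the theorem covers $y^{(k)}=h^{(k)}=\phi(wh^{(k-1)}+x^{(k)})$ for every $|w|<1$, however long its memory.

## 5 Examples

The table lists worst-case numbers of states. Entries marked † assume bounded input and output weights.

| Activation | Compression | Exact, $T$ steps | Error $\varepsilon$, all time |
|---|---|---|---|
| ReLU, hard tanh | flat half-line | $\le2n$ | $\le2n$ |
| sigmoid, tanh, softplus | $\omega\equiv0$ | $nT$ | $\le2n$ |
| $(z+\sin z)/2$ | $\omega(t)\asymp t^3$ near $0$ | $nT$ | $\sim n\log_3\log(1/\varepsilon)$ † |
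| $\sin z$ | $\omega(t)\asymp t^2$ near $0$ | $nT$ | $\sim n\log_2\log(1/\varepsilon)$ † |
| leaky ReLU | $\kappa=1/\alpha$ | $nT$ | $\sim n\log(1/\varepsilon)/\log(1/\alpha)$ |
| absolute value | $\kappa=2$ | $nT$ | $\sim n\log_2(1/\varepsilon)$ |
| identity | $\kappa=1$ | $nT$ | impossible |

**Homogeneous activations.** For the leaky ReLU and the absolute value, $\omega(t)=t/\kappa$. Theorems 4.1 and 4.2 then determine $N_\varepsilon(\Theta_0)$ up to an additive constant. The absolute value preserves gradient norms, a property advocated in [1]. Its price is $n$ further states for each bit of accuracy.

**The threshold in Theorem 4.4 is sharp.** Consider a scalar leaky ReLU RNN with $F=C=1$ and $0\le w<1$. Take its bias so large that the unit is always active, and start it at its zero-input fixed point $h^*$. If $w<\alpha$, Theorem 4.4 applies. If $\alpha<w<1$, two states give exact equivalence, as follows.

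Let $\Lambda=\operatorname{diag}(1,\alpha)$, and let $U$ be a rotation with cosine $(w+\alpha/w)/(1+\alpha)<1$. Then $\Lambda U$ has the stable eigenvalues $w$ and $\alpha/w$. Let $C_u$ be a left eigenvector for $w$. Both of its entries are nonzero, and we orient the rotation so that they have the same sign. Choose $F_u$ with $C_u\Lambda F_u=1$. Use the bias to place the fixed point $s^*$ far inside the quadrant $s_1>0>s_2$, with $C_us^*=h^*$. Started at $s^*$, the URNN stays in this quadrant, and its output obeys the target recursion.

**Formula (2) needs a hypothesis on $\phi$.** The triangle wave $\operatorname{dist}(z,2\mathbb Z)$ has $\kappa=\infty$. Its states lie in $[0,1]^N$. The unit lattice cubes that meet a rotated and shifted copy of $[0,1]^N$ lie in a ball of radius $\frac32\sqrt N$, so there are at most $7^N$ of them. On each one, $\phi$ preserves distances. The proof of (1) therefore applies with $7$ in place of $\kappa$.

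## 6 Conclusion

The cost of the unitary constraint is set by how fast the activation can shrink an interval. A flat piece gives exact equivalence, saturation gives arbitrary accuracy at constant width, and a slope bounded below forces logarithmic width.

Three refinements remain open. We do not know whether Theorems 4.3 and 4.4 hold with unbounded weights, whether the logarithmic factor in Theorem 4.3(a) is needed, or what the exact constant is for an individual RNN in Theorem 4.4.

## A Achievability Proofs

### A.1 Proof of Lemma 2.1

(a) Lengthening an interval by $\delta$ lengthens its image by between $0$ and $\delta$. Hence $\omega$ is non-decreasing and 1-Lipschitz, with $\omega(0)=0$. The inclusion $I\subset\phi^{-1}(\phi(I))$ gives $\omega(t)\ge t/\kappa$.

For the other parts, put $\bar\omega=\limsup_{t\to0}\omega(t)/t$. This is at most the absolute value of any one-sided derivative of $\phi$.

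(b) If $\omega(t)=t>0$, then $\phi$ is affine with slope $\pm1$ on every interval of length $t$, so it is an isometry. By continuity, it remains to show $\bar\omega<1$. A monotone non-isometry has $|\phi'|<1$ somewhere. A non-monotone $\phi$ has a local extremum, and short intervals centered there shrink by a factor of at least two.

(c) By (a), it suffices to show $\bar\omega\le1/\kappa$.

If $\phi$ is monotone, put $\alpha=\operatorname{ess\,inf}|\phi'|$. Then $|\phi(z)-\phi(z')|\ge\alpha|z-z'|$, so $\bar\omega\le\alpha\le1/\kappa$. If $\phi$ is differentiable and not monotone, it has a critical point, so $\bar\omega=0$.

If $\phi$ is convex and not monotone, let $-\alpha_-$ and $\alpha_+$ be its one-sided slopes at a minimizer $z_0$. If either is zero, then $\bar\omega=0$. Otherwise, applying the monotone bound to each branch gives $\kappa\le1/\alpha_-+1/\alpha_+$. The image of $[z_0-u/\alpha_-,z_0+u/\alpha_+]$ has length $u+o(u)$, and so $\bar\omega\le1/\kappa$. ∎

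### A.2 Proof of Theorem 3.1

Put $\rho=\|W\|$. Since $\|h^{(k)}\|\le\rho\|h^{(k-1)}\|+\text{const}$, there is $M_h>0$ with $\|h^{(k)}\|\le M_h$ for all inputs and all $k\ge-1$. Let
$$D=(I-W^{\mathsf T}W)^{1/2},\qquad D_*=(I-WW^{\mathsf T})^{1/2}.$$

(a) Suppose that $\phi=\gamma$ on $[z_0-r,z_0+r]$, and take an integer $J\ge(M_h/r)^2$. Stack $W$ above $J$ copies of $D/\sqrt J$ to form a matrix $V$ with orthonormal columns. Complete it to an orthogonal matrix $[V\ V']$. Give the URNN the state $(u,g)\in\mathbb R^n\times\mathbb R^{nJ}$ and the pre-activation
$$Vu+V'(g-\gamma\mathbf 1)+\begin{bmatrix}Fx+b\\ z_0\mathbf 1\end{bmatrix}.$$
Start it at $(h_{-1},\gamma\mathbf 1)$. Since $\|Dh^{(k)}\|_\infty/\sqrt J\le r$, induction gives $u^{(k)}=h^{(k)}$ and $g^{(k)}=\gamma\mathbf 1$. The output is $Cu$. If $\phi$ is constant on a half-line, we may take $J=1$.

(b) For $L\ge1$ and scalars $z_l,\gamma_l$, consider the RNN with blocks $u,g_1,\dots,g_L\in\mathbb R^n$ given by
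$$\begin{aligned}
u^{(k)}&=\phi\big(Wu^{(k-1)}+D_*e^{(k-1)}+Fx^{(k)}+b\big),\\
g_1^{(k)}&=\phi\big(D(u^{(k-1)}-h_{-1})-W^{\mathsf T}e^{(k-1)}+z_1\mathbf 1\big),\\
g_{l+1}^{(k)}&=\phi\big(g_l^{(k-1)}+(z_{l+1}-\gamma_l)\mathbf 1\big),\qquad 1\le l<L,
\end{aligned}\tag{3}$$
where $e=g_L-\gamma_L\mathbf 1$. It starts at $u=h_{-1}$, $g_l=\gamma_l\mathbf 1$, and its output is $Cu$.

The transition matrix shifts $g_1,\dots,g_{L-1}$ and acts on $(u,g_L)$ by
$$\begin{bmatrix}W&D_*\\ D&-W^{\mathsf T}\end{bmatrix}.$$
This block is orthogonal, because $W^{\mathsf T}D_*=DW^{\mathsf T}$. Hence (3) is a URNN with $n(L+1)$ states.

Take $L=T-1$, $z_l=0$ and $\gamma_l=\phi(0)$. Induction on $l$ gives $g_l^{(k)}=\phi(0)\mathbf 1$ for $k\le l-1$. Thus $e^{(k)}=0$ for $k\le T-2$, and $u^{(k)}=h^{(k)}$ for $k\le T-1$. ∎

### A.3 Proof of Theorem 4.1

Let $\varepsilon\le1$, and set
$$t_0=4M_h+4,\qquad\delta=\frac{(1-\rho)\varepsilon}{\sqrt n\,(1+\|C\|)}.$$
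Suppose that $\omega^L(t_0)<\delta$. Since $\omega$ is continuous, we can choose compact intervals $I_1,\dots,I_L$, possibly degenerate, with
$$|I_1|=t_0,\qquad|I_{l+1}|=|\phi(I_l)|,\qquad|\phi(I_L)|\le\delta.$$
In (3), let $z_l$ and $\gamma_l$ be the midpoints of $I_l$ and $\phi(I_l)$. We claim that, for all $k$ and $l$,
$$g_l^{(k)}\in\phi(I_l)^n,\qquad\|u^{(k)}-h^{(k)}\|\le\frac{\sqrt n\,\delta}{1-\rho}\le1.\tag{4}$$

This holds at $k=-1$. If it holds at $k-1$, then $\|e^{(k-1)}\|\le\sqrt n\,\delta\le1$, and
$$\|u^{(k)}-h^{(k)}\|\le\rho\|u^{(k-1)}-h^{(k-1)}\|+\sqrt n\,\delta.$$
Each pre-activation of $g_1$ is within $2M_h+2=t_0/2$ of $z_1$, so it lies in $I_1$. The shift by $z_{l+1}-\gamma_l$ carries $\phi(I_l)$ onto $I_{l+1}$. This proves (4), so the output error is at most $\varepsilon$. The input and output matrices have norms $\|F\|$ and $\|C\|$.

By Lemma 2.1(b), a number of iterations of $\omega$ independent of $\varepsilon$ takes $t_0$ below $1$, and another such number takes $\varepsilon$ below $\delta$. Hence $L=L(\varepsilon)+O(1)$ suffices. If $\omega\equiv0$, then $L=1$ suffices. ∎

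## B Converse Theorem Proofs

### B.1 Proof of Theorem 3.2

Say that a subset of $Q=[-1,1]^d$ *spans* if it meets two opposite faces. We use two classical facts [7].

- Lebesgue's covering theorem: if finitely many closed, non-spanning sets cover $Q$, then some point lies in at least $d+1$ of them.
- A compact subset of $\mathbb R^N$ has arbitrarily fine finite closed covers in which each point lies in at most $N+1$ sets.

They have the following standard consequence.

**Lemma B.1.** *If $\Psi:Q\to\mathbb R^N$ is continuous and $N<d$, then $\Psi$ is constant on some compact connected set that spans.*

**Proof.** Suppose that no component of any fiber spans. A component of a compact set is the intersection of its relatively clopen neighborhoods. By compactness, each component of a fiber therefore has a non-spanning clopen neighborhood in that fiber. So each fiber $\Psi^{-1}(v)$ is a finite disjoint union of non-spanning compact sets.

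Enlarge these to disjoint, non-spanning, relatively open sets $O_{v,i}\subset Q$. By compactness, $v$ has a neighborhood $V_v$ with $\Psi^{-1}(V_v)\subset\bigcup_iO_{v,i}$.

Cover $\Psi(Q)$, with multiplicity at most $N+1$, by finitely many closed sets $Z$, each contained in some $V_{v(Z)}$. The sets $\Psi^{-1}(Z)\cap O_{v(Z),i}$ are closed and non-spanning. They cover $Q$ with multiplicity at most $N+1\le d$, a contradiction. ∎

Now suppose that a URNN with $N<nT$ states matches $\Theta_0$ for $T$ steps. Apply the lemma to the map
$$(x^{(0)},\dots,x^{(T-1)})\mapsto s^{(T-1)},$$
and let $\Gamma$ be the resulting set of input sequences.

Suppose that $s^{(k)}$ is constant on $\Gamma$. Then so are $\phi(a^{(k)})$ and the output $\phi(x^{(k)}+b_0\mathbf 1)$. Each coordinate of $a^{(k)}$ and $x^{(k)}$ ranges over an interval, since $\Gamma$ is connected. These intervals are points, since $\phi$ has no flat piece. As $U$ is invertible, $s^{(k-1)}$ is also constant on $\Gamma$.

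Descending from $k=T-1$, we find that every input is constant on $\Gamma$. This is impossible, because $\Gamma$ spans. Theorem 3.1(b) gives the matching upper bound. ∎

### B.2 Proof of Theorem 3.3

We regard pre-activations as real-analytic functions of the whole input $x\in\mathbb R^d$, where $d=mT$. Identities on the input cube extend to $\mathbb R^d$. The next lemma is a form of the identifiability theorem in [15]. We include a short derivation from two classical results.

**Lemma B.2.** *Let $a_1,\dots,a_q$ be non-constant pre-activations of a sigmoid RNN, distinct up to sign. Then $1,\phi(a_1),\dots,\phi(a_q)$ are linearly independent.*

**Proof.** Sussmann [13] proved this conclusion for non-constant affine functions that are distinct up to sign. Ax's theorem [3] implies the following. If real-analytic functions $u_1,\dots,u_r$ on $\mathbb R^d$ are $\mathbb Q$-linearly independent modulo constants, then
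$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})\ge r+\operatorname{rank}(\partial u_i/\partial x_j).$$

From the input coordinates and all pre-activations, choose a $\mathbb Q$-basis $u_1,\dots,u_r$ modulo constants that contains all $d$ input coordinates. Every pre-activation has the form $\nu\cdot u+c$ with $\nu\in\mathbb Q^r$, so its sigmoid is algebraic over $\mathbb R(e^{u_1},\dots,e^{u_r})$. Every $u_i$ is an affine combination of inputs and such sigmoids.

The field in Ax's theorem is therefore algebraic over $\mathbb R(x,e^{u_1},\dots,e^{u_r})$, which has $d+r$ generators. The Jacobian has rank $d$, so these generators are algebraically independent.

A linear relation among $1$ and the $\phi(\nu_j\cdot u+c_j)$ is a rational identity in roots of the $e^{u_i}$. It thus remains true when $u$ is a free variable in $\mathbb R^r$. By Sussmann's result it is trivial. ∎

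Suppose that a URNN matches $\Theta$ for $T$ steps. We apply the lemma to the two networks run side by side. Put $\tilde\phi=\phi-\frac12$, which is odd.

At time $k$, group the non-constant pre-activations of the URNN into classes of functions equal up to sign. For a class with representative $a_c$, let $v_c\in\{0,\pm1\}^N$ record its members and their signs. Then
$$a^{(k)}=\text{const}+\sum_cv_ca_c,\qquad s^{(k)}=\text{const}+\sum_cv_c\tilde\phi(a_c).$$
Let $V_k$ be the span of the $v_c$. Differences of values of $a^{(k)}$ lie in $V_k$. By Lemma B.2, differences of values of $s^{(k)}$ span $V_k$.

Let $z^{(k)}$ be the pre-activation of $\Theta$. By the hypothesis on $F$, its coordinates are non-constant and distinct up to sign. Since $C$ has no zero column, equality of the outputs and Lemma B.2 force each $z_i^{(k)}$ to represent one of the classes.

Let $R_k$ be the $n\times N$ matrix with rows $v_c^{\mathsf T}/\|v_c\|^2$ for these $n$ classes. Then
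$$R_ka^{(k)}=z^{(k)},\qquad R_ks^{(k)}=h^{(k)}+\text{const}.$$
The matrix $P_k=R_kR_k^{\mathsf T}$ is diagonal, with diagonal entries in $\{1,\frac12,\dots,\frac1N\}$.

For $k\ge1$, vary the earlier inputs while holding $x^{(k)}$ fixed. This gives
$$UV_{k-1}\subset V_k,\qquad R_kU\Pi_{k-1}=WR_{k-1},$$
where $\Pi_k$ is the orthogonal projection onto $V_k$. Hence
$$R_k(\Pi_k-U\Pi_{k-1}U^{\mathsf T})R_k^{\mathsf T}=P_k-WP_{k-1}W^{\mathsf T}.$$
Since $U$ is orthogonal, the middle factor is a projection of rank $\dim V_k-\dim V_{k-1}$. Therefore
$$\dim V_k-\dim V_{k-1}\ge\operatorname{rank}(P_k-WP_{k-1}W^{\mathsf T}).\tag{5}$$

In case (b), the right side equals $n$. Also $\dim V_0\ge n$, so $N\ge nT$. Theorem 3.1(b) gives equality.

For (a), suppose that the URNN matches $\Theta$ for all time. The dimensions in (5) eventually stop growing, and from then on $P_k=WP_{k-1}W^{\mathsf T}$. So $P_k\to0$, contrary to $P_k\succeq I/N$. ∎

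### B.3 Proof of Theorem 4.2

For (1), we may assume that $\kappa<\infty$ and $2\varepsilon<\ell$. Put $q=\lceil\ell/2\varepsilon\rceil$. There is a set $X$ of $q^n$ inputs whose target outputs are at mutual sup-distance at least $\ell/(q-1)>2\varepsilon$. Choose $\eta>0$ with
$$2\varepsilon+2\eta\|C_u\|<\ell/(q-1).$$
Let $S_{-1}$ be the closed ball of radius $\eta$ about the initial state of the URNN, and define the compact sets
$$S_k=\bigcup_{x\in X}f_x(S_{k-1}).$$

This union is disjoint. Indeed, the maps $f_x$ are non-expansive, so each point of $f_x(S_{k-1})$ is within $\eta$ of a true state whose last input was $x$. Its image under $C_u$ is then within $\varepsilon+\eta\|C_u\|$ of the target output for $x$. This determines $x$.

The image of Lebesgue measure under $\phi$ has density at most $\kappa$. Under the coordinatewise map on $\mathbb R^N$, it therefore has density at most $\kappa^N$. Since $U$ preserves volume, $|f_x(S)|\ge\kappa^{-N}|S|$ for every compact $S$. Thus
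$$|S_k|\ge(q^n\kappa^{-N})^{k+1}|S_{-1}|.$$
But $S_k$ lies in a ball of radius $O(k)$, so $|S_k|=O(k^N)$. Hence $q^n\le\kappa^N$, which proves (1).

For (2), take any $\theta\in(1/\kappa,1)$. By Lemma 2.1(b) and (c), $\omega^L(1)=O(\theta^L)$. It follows that
$$\limsup_{\varepsilon\to0}\frac{L(\varepsilon)}{\log(1/\varepsilon)}\le\frac1{\log\kappa}.$$
Combine this with Theorem 4.1 and (1). ∎

### B.4 Proof of Theorem 4.3

Put $T=\lfloor N/n\rfloor+1$, $G=2B^2(N+n)$ and $\psi=\omega/(2G)$. We first show that
$$\varepsilon\ge\psi^T(2).\tag{6}$$

Since $N<nT$, Lemma B.1 gives a compact connected spanning set $\Gamma$ of input sequences on which $s^{(T-1)}$ is constant. We measure diameters over $\Gamma$ in the sup norm. Let $d_k$ be the diameter of $s^{(k)}$, and let $t_k$ be the larger of the diameters of $a^{(k)}$ and $x^{(k)}$. Set $t_T=0$.

Some coordinate of $a^{(k)}$ or $x^{(k)}$ sweeps an interval of length $t_k$. The corresponding coordinate of the state or of the target output then sweeps an interval of length at least $\omega(t_k)$. So
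$$\omega(t_k)\le B\sqrt{N+n}\,d_k+2\varepsilon.$$
Also $s^{(k)}=U^{\mathsf T}(a^{(k+1)}-F_ux^{(k+1)}-b_u)$, which gives $d_k\le2B\sqrt{N+n}\,t_{k+1}$. This holds for $k=T-1$ too, since $d_{T-1}=0$. Hence
$$\omega(t_k)\le Gt_{k+1}+2\varepsilon,\qquad0\le k<T.$$

Let $\tau_j=\psi^j(2)$, a non-increasing sequence, and suppose that $\varepsilon<\tau_T$. If $t_k\ge\tau_j$ with $j\le k<T$, then
$$Gt_{k+1}\ge2G\tau_{j+1}-2\varepsilon\ge G\tau_{j+1}.$$
Since $\Gamma$ spans, some $t_k$ is at least $2=\tau_0$. Induction gives $t_T\ge\tau_T>0$, a contradiction. This proves (6).

(a) Take $\theta$ from Lemma 2.1(b) with $t_*=2$, and put $j=\lceil\log(2G)/\log(1/\theta)\rceil$. Then $\psi\ge\omega^{j+1}$ on $[0,2]$. By (6), $L(\varepsilon)\le(j+1)T$, which is the stated inequality.

Together with Theorem 4.1, this shows that $N$ is bounded if and only if $L(\varepsilon)$ is bounded. Since $\omega^L(1)\to0$, the latter holds exactly when $\omega$ vanishes at some $t>0$.

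(b) After a bounded number of iterations of $\omega$ from $1$, the iterate $t$ satisfies $c_2^{1/(\beta-1)}t\le\frac12$. Each further iteration replaces this quantity by at most its $\beta$-th power. So
$$L(\varepsilon)\le\frac{\log\log(1/\varepsilon)}{\log\beta}+O(1).$$
Conversely, $\psi(t)\ge\sigma t^\beta$ on $[0,2]$, where $\sigma=c_1/(2G)<1$. By (6), $\varepsilon\ge\psi^T(1)\ge\sigma^{\beta^T/(\beta-1)}$. Taking logarithms twice gives
$$\log\log(1/\varepsilon)\le\frac Nn\log\beta+\log\log(N+n)+O(1).$$
These two bounds and $N\le nL(\varepsilon)+O(1)$ prove the claim. ∎

### B.5 Proof of Theorem 4.4

The upper bound is Theorem 4.1. For the lower bound, we use feedback to make the fast modes of the target memoryless. If we wait before applying it, the feedback is too weak to make the URNN forget. The constants $r_0,r_1,c_1,c_2,c_3$ below depend only on $\Theta$, $\alpha$ and $x^*$.

**The fast modes.** Take an $\varepsilon$-equivalent URNN with $\|F_u\|,\|C_u\|\le B$. Feed both networks $x^*$ until $\|C\|\,\|h-h^*\|\le\varepsilon$. From then on, the URNN tracks within $2\varepsilon$ a copy of $\Theta$ started at $h^*$.

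By contractivity, there is $r_0>0$ such that inputs with $\|x^{(k)}-x^*\|\le r_0$ are admissible and never change the sign of a pre-activation of this copy. Call such inputs *small*. On small inputs, the deviations of the copy from equilibrium form a linear system with transfer function $H$.

Take a minimal realization of $H$. It is controllable and observable, and its eigenvalues are the poles of $H$ [9]. Let $\xi\in\mathbb R^r$, with $r\ge1$, be the spectral component of its state for the eigenvalues of modulus less than $\alpha$. Then
$$\xi^{(k)}=A_0\xi^{(k-1)}+F_0(x^{(k)}-x^*),$$
where $(A_0,F_0)$ is controllable and $\|A_0^\tau\|=o(\alpha^\tau)$.

By observability, $\xi$ is an affine function of the current output and the next $n-1$ outputs under the input $x^*$. Apply the same function to the outputs that the URNN produces from the state $s$. This defines a $c_1B$-Lipschitz map $\hat\xi:\mathbb R^N\to\mathbb R^r$ with
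$$\|\hat\xi(s^{(k)})-\xi^{(k)}\|\le c_1\varepsilon$$
along every trajectory with small inputs.

**The feedback.** By controllability, there is a linear map $K$ such that the $r$ consecutive input deviations $Kv$ contribute exactly $v$ to $\xi$. For $\tau\ge r$ and $u\in\mathbb R^r$, define a block of $\tau$ steps starting from the URNN state $s$. The block applies $x^*$ for $\tau-r$ steps, and then the deviations $K(u-A_0^\tau\hat\xi(s))$. Let $g_u(s)$ be the final state.

Under a common input, each URNN step multiplies distances by at least $\alpha$. Changing the inputs moves the final state by at most $B$ times the sum of the norms of the changes. Therefore
$$\|g_u(s)-g_u(s')\|\ge\big(\alpha^\tau-c_2B^2\|A_0^\tau\|\big)\|s-s'\|.\tag{7}$$
Fix $\tau$ so that $\|A_0^\tau\|\le1$ and the factor in (7) is at least $\mu=\alpha^\tau/2$. This choice does not depend on $N$ or $\varepsilon$.

The block takes $\xi$ to $u+A_0^\tau(\xi-\hat\xi(s))$. As long as the inputs are small, it follows that
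$$\|\hat\xi(g_u(s))-u\|\le2c_1\varepsilon.\tag{8}$$
Choose $r_1>0$ with $3r_1\|K\|\le r_0$. Restrict to $\|u\|\le r_1$, and assume $2c_1\varepsilon\le r_1$. Initially $\xi=0$. Induction with (8) then gives $\|\hat\xi(s)\|\le2r_1$ at the start of every block, so the inputs remain small.

**Counting states.** Let $\mathcal U$ be a $5c_1\varepsilon$-separated subset of the ball of radius $r_1$, with $\#\mathcal U\ge(c_3/\varepsilon)^r$. Run two different words in $\mathcal U^k$ as sequences of blocks. By (8), their states are at least $\varepsilon/B$ apart just after the last block in which the words differ. By (7), their final states are at least $\mu^k\varepsilon/B$ apart.

All $(\#\mathcal U)^k$ final states lie in a ball of radius $O(k)$ in $\mathbb R^N$. Comparing volumes gives $(\#\mathcal U)^k=O(k^N\mu^{-kN})$. Letting $k\to\infty$, we obtain $\#\mathcal U\le\mu^{-N}$, and hence
$$N\ge\frac{r\log(c_3/\varepsilon)}{\log(1/\mu)}.\qquad∎$$
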